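# A Short Proof That Positive Ollivier-Ricci Curvature Causes Over-smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A message passing layer gives similar features to the two ends of a highly curved edge. Nguyen et al. (2023) made this precise for the Ollivier-Ricci curvature, with one calculation for sum aggregation and a longer one for mean aggregation. We prove their theorem by a single two-paragraph argument that starts from the definitions. The endpoint of lower degree is given dummy messages that leave its aggregate unchanged, after which all shared messages cancel. The resulting bound is stronger than the original and is attained. The same argument extends their multi-layer estimate from regular graphs to graphs with arbitrary degrees.

## 1. Introduction

Graph Neural Networks (GNNs) learn by letting each node repeatedly collect messages from its neighbors (Gilmer et al., 2017). This process can erase the differences between nodes, which is called over-smoothing (Li et al., 2018). It can also lose information from distant nodes, which is called over-squashing (Alon & Yahav, 2021).

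Nguyen et al. (2023) related both effects to the Ollivier-Ricci curvature $\kappa$. Their main over-smoothing result, Theorem 4.2, says that after one layer the features at the ends of a positively curved edge differ by at most $(1-\kappa)h(\kappa)$. The function $h$ is constant for sum aggregation and decreasing for mean aggregation.

Most of their proof deals with unequal degrees. Under the mean, a message received by both endpoints has two different weights, so it does not cancel. The resulting error is estimated through a second use of curvature. We show that this error need never appear.

**Contribution.**

1. We prove the over-smoothing theorem at full strength, for both aggregators at once and with no auxiliary lemma.
2. We show that the improved bound given by this proof is attained, and we remove the regularity assumption from the multi-layer estimate.
3. For completeness, we give a short proof of the companion over-squashing theorem, correcting a misprint in its statement.

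**Organization.** Section 2 credits earlier work and Section 3 fixes the definitions. Section 4 states the results and compares the proofs, and Section 5 concludes. All proofs are in Appendix A. The main one, Appendix A.1, uses only the definitions.

**Notation.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is finite, simple and connected, with adjacency relation $\sim$ and shortest path distance $d$. The set of neighbors of $u$ is $\mathcal N_u$, and $\tilde{\mathcal N}_u=\mathcal N_u\cup\{u\}$. For vectors, $|\cdot|$ is any fixed norm. The constants $L,M,C$ are positive.

## 2. Related Work

**Over-smoothing:** The closest work is Nguyen et al. (2023), whose setting we adopt. The idea of canceling shared messages is theirs. Fesser & Weber (2023) adapted their derivations to augmented Forman curvature.

**Over-squashing:** Topping et al. (2022) connected over-squashing with negative curvature. Nguyen et al. (2023), building on the influence distributions of Xu et al. (2018), measured it by counting walks of length two.

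**Graph curvature:** The curvature used here is due to Ollivier (2009). Jost & Liu (2014, Theorem 4) bounded it by the proportion of common neighbors, observing that all other mass must move. The first paragraph of our main proof is their argument, written out in full.

**Comparing multisets:** Adding blank elements is a familiar way to compare multisets of different sizes, used for GNNs by Chuang & Jegelka (2022). We choose the added element to suit the aggregator. For the mean, this is a concrete form of the classical coupling bound on a difference of expectations (Levin & Peres, 2017, Chapter 4).

## 3. Preliminaries

### 3.1. Message Passing Neural Networks

Write $\mathbf X_u^k$ for the features of node $u$ at layer $k\ge0$. A layer with message function $\psi_k$ and update function $\phi_k$ computes

$$
\mathbf X_u^{k+1}=\phi_k\Big(\bigoplus_{p\in\tilde{\mathcal N}_u}\psi_k(\mathbf X_p^k)\Big),\tag{1}
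$$

where $\bigoplus$ is the sum or the mean. We call $\psi_k(\mathbf X_p^k)$ the *message* of $p$, and the argument of $\phi_k$ the *aggregate* at $u$.

### 3.2. Ollivier-Ricci Curvature

Let $\mu_u$ be the uniform probability measure on $\mathcal N_u$. A transport plan from $\mu_u$ to $\mu_v$ is a probability measure $\pi$ on $\mathcal V^2$ with these marginals. The Wasserstein distance and the curvature of an edge $u\sim v$ are

$$
W_1(\mu_u,\mu_v)=\min_\pi\sum_{p,q}\pi(p,q)\,d(p,q),\qquad \kappa(u,v)=1-W_1(\mu_u,\mu_v).
$$

## 4. Analysis Based on Padded Messages

Whenever we consider an edge $u\sim v$, we name its ends so that $n=\deg u\ge m=\deg v$.

### 4.1. Positive Curvature and Over-smoothing

A sum is unchanged when a zero is appended, and a mean is unchanged when the mean itself is appended. We may therefore treat $v$ as receiving exactly as many messages as $u$. Shared messages then have equal weights at the two nodes, and curvature is needed only to count the others.

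**Theorem 4.1.** *In Equation (1), let $\phi_k$ be $L$-Lipschitz, let $|\psi_k(\mathbf x)|\le M|\mathbf x|$ for all $\mathbf x$, and let $|\mathbf X_p^k|\le C$ for all $p\in\mathcal N_u\cup\mathcal N_v$. Put $c=1$ for the sum and $c=1/(n+1)$ for the mean. Then*

$$
\big|\mathbf X_u^{k+1}-\mathbf X_v^{k+1}\big|\le 2cLMC\,\big(n(1-\kappa(u,v))-1\big).\tag{2}
$$

*In particular, if $\kappa(u,v)>0$, then*

$$
\big|\mathbf X_u^{k+1}-\mathbf X_v^{k+1}\big|\le(1-\kappa(u,v))\,h(\kappa(u,v)),\tag{3}
$$

*where $h:(0,1)\to\mathbb R^+$ is*

- *the constant $2LMCn$ for the sum;*
- *the strictly decreasing function $2LMCn/(nx+1)$ for the mean.*

*For either choice, $(1-x)h(x)\to0$ as $x\to1$.*

Inequality (3) is Theorem 4.2 of Nguyen et al. (2023), under the same hypotheses. Their proof gives the same $h$ for the sum and the larger function

$$
LMC\Big(\frac{n+1}{nx}+\frac{2n}{nx+1}\Big)
$$

for the mean. That function is unbounded as $x\to0$. In contrast, (2) bounds the difference under mean aggregation by $2LMC(1-\kappa(u,v))$, whatever the degrees and the sign of the curvature.

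**Comparison to the earlier proof.** The original argument has five steps:

1. It bounds the number of common neighbors, using a lemma of Bourne et al. (2018) on the structure of optimal plans.
2. It bounds the symmetric difference of the neighborhoods, which settles the sum.
3. For the mean, it derives the degree comparison $m\ge\kappa(u,v)n$.
4. It uses this comparison to estimate $\frac1{m+1}-\frac1{n+1}$ and $\frac1{m+1}$.
5. It bounds the errors from shared and unshared messages separately and combines them.

The shortest earlier route we know replaces step 1 by the argument of Jost & Liu (2014) and keeps the rest. Our proof also starts with that argument. One cancellation then settles both aggregators, and steps 3–5 disappear.

Nothing is lost in the constants.

**Proposition 4.2.** *For all integers $0\le t<n$ and either aggregator, there is an instance of Theorem 4.1 with $\deg u=n$ and $\kappa(u,v)=t/n$ in which (2) is an equality.*

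Nguyen et al. (2023) analyze many layers only on regular graphs, where the unshared messages of adjacent nodes can be paired. Padding provides such a pairing on every graph.

**Proposition 4.3.** *Suppose every edge has curvature at least $\delta>0$, and set*

$$
\rho=\max_{w\in\mathcal V}\frac{\lfloor(1-\delta)\deg w\rfloor}{\deg w+1}\le1-\delta .
$$

*Let every layer use the mean, an $L$-Lipschitz update function, and a linear message function of norm at most $M$. If $|\mathbf X_w^0|\le C$ for all $w$, then for all $k\ge1$ and $p,q\in\mathcal V$,*

$$
\big|\mathbf X_p^k-\mathbf X_q^k\big|\le\tfrac23\,C\,d(p,q)\,(3LM\rho)^k
\qquad\text{and}\qquad d(p,q)\le\lfloor2/\delta\rfloor .
$$

On a regular graph, this gives both inequalities of their Proposition 4.3. On any graph, it gives exponential over-smoothing when $3LM(1-\delta)<1$.

### 4.2. Negative Curvature and Over-squashing

Add a self-loop at each vertex, without changing the meaning of $\deg$ or $\mathcal N$. Let $S$ consist of the edges and loops $(p,q)$ with $p\in\tilde{\mathcal N}_u\setminus\{v\}$ and $q\in\tilde{\mathcal N}_v\setminus\{u\}$. Write $D_u=\sum_{w\in\tilde{\mathcal N}_u}(\deg w+1)$, and define $D_v$ likewise.

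**Theorem 4.4.** *In Equation (1), let all $\phi_k,\psi_k$ be linear and let $\bigoplus$ be the sum. For each $q\in\tilde{\mathcal N}_v\setminus\{u\}$, the Jacobians satisfy*

$$
\frac{\partial\mathbf X_u^{k+2}}{\partial\mathbf X_q^k}=\alpha\sum_{w\in\mathcal V}\frac{\partial\mathbf X_u^{k+2}}{\partial\mathbf X_w^k},
\qquad\text{where}\qquad
\alpha=\frac{|\tilde{\mathcal N}_u\cap\tilde{\mathcal N}_q|}{D_u}\le\frac{|S|+1}{D_u}.
$$

*If no vertex lies on more than $n/m$ members of $S$, then also*

$$
\alpha\le\frac{n(\kappa(u,v)+2)+2}{2D_u}.
$$

*The corresponding statements hold for the influence of $p\in\tilde{\mathcal N}_u\setminus\{v\}$ on $v$, with denominator $D_v$.*

This is Theorem 4.5 of Nguyen et al. (2023) in the form derived in their appendix, with $|S|+1$ in place of $|S|+2$. Our proof is their walk count in matrix notation. The curvature bound follows directly, without their Proposition 4.4.

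Their printed statement interchanges $D_u$ and $D_v$, and that version fails. Take a path $p\sim u\sim v\sim q$, attach 17 leaves to $q$, and let all $\phi_k,\psi_k$ be the identity. Then $|S|=1$, $D_u=8$ and $D_v=25$, so $\alpha=1/8$ exceeds $(|S|+2)/D_v=3/25$.

## 5. Conclusion

Curvature limits the number of messages that adjacent nodes do not share. Once the two lists of messages are padded to the same length, this count alone proves the over-smoothing theorem for sums and means, with the best possible constant.

**Limitations.** Like the original theorem, Theorem 4.1 does not cover attention weights. We claim sharpness only for the one-layer bound (2), and not for the rate in Proposition 4.3.

## A. Proofs

### A.1. Proof of Theorem 4.1

Let $a=|\tilde{\mathcal N}_u\setminus\tilde{\mathcal N}_v|$. These $a$ vertices, and also $v$, each have mass $1/n$ under $\mu_u$ and none under $\mu_v$. Every transport plan moves this mass a distance of at least $1$, so

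$$
\frac{a+1}{n}\le W_1(\mu_u,\mu_v)=1-\kappa(u,v).\tag{4}
$$

Give $v$ another $n-m$ messages that leave its aggregate unchanged: zeros for the sum, and copies of the aggregate itself for the mean. Each of $u,v$ now holds $n+1$ vectors of norm at most $MC$, and its aggregate is $c$ times their total. When we subtract the two totals, the $n+1-a$ shared messages cancel and $a$ vectors remain on each side. Since $\phi_k$ is $L$-Lipschitz,

$$
\big|\mathbf X_u^{k+1}-\mathbf X_v^{k+1}\big|\le Lc\cdot2aMC.\tag{5}
$$

Substituting (4) gives (2). If $\kappa(u,v)>0$, then $\kappa(u,v)\in(0,1)$ by (4), and (3) follows because $2cLMCn\le h$ on $(0,1)$. $\square$

### A.2. Proof of Proposition 4.2

Put $a=n-1-t$. Take an edge $u\sim v$ with $t$ common neighbors, and add $a$ paths $u\sim p_i\sim q_i\sim v$ on new vertices. Both $u$ and $v$ have degree $n$. Consider the plan that fixes the common neighbors, sends $v$ to $u$, and sends each $p_i$ to $q_i$. Its cost is $(a+1)/n$, so (4) is an equality and $\kappa(u,v)=t/n$.

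Use scalar features equal to $C$ at each $p_i$, to $-C$ at each $q_i$, and to $0$ elsewhere. With $\psi_k(x)=Mx$ and $\phi_k(x)=Lx$, the new features at $u$ and $v$ are $\pm cLMCa$. Hence (5) is also an equality. $\square$

### A.3. Proof of Proposition 4.3

Let $\Delta_k=\max_{u\sim v}|\mathbf X_u^k-\mathbf X_v^k|$. On each edge, the integer $a$ in (4) satisfies $a/(n+1)\le\rho$. Thus (5) gives $\Delta_1\le2LMC\rho$.

For the inductive step, we apply the pairing argument of Nguyen et al. (2023) to the padded lists. Any vertex of $\tilde{\mathcal N}_u$ is within distance $3$ of any vertex of $\tilde{\mathcal N}_v$, so their messages at layer $k$ differ by at most $3M\Delta_k$. By convexity of the norm, this remains true if the second message is replaced by the mean at $v$. Pair arbitrarily the $a$ vectors left on each side in Appendix A.1. This gives $\Delta_{k+1}\le3LM\rho\,\Delta_k$, and hence $\Delta_k\le\frac23C(3LM\rho)^k$. Summing along a shortest path proves the first inequality.

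The diameter bound is Ollivier's (2009) argument. Every neighbor of $p$ is at distance at least $d(p,q)-2$ from every neighbor of $q$. Together with the triangle inequality for $W_1$ along a shortest path, this gives

$$
d(p,q)-2\le W_1(\mu_p,\mu_q)\le(1-\delta)\,d(p,q).
$$

Therefore the integer $d(p,q)$ is at most $2/\delta$. $\square$

### A.4. Proof of Theorem 4.4

Let $\mathbf B$ be the adjacency matrix of $\mathcal G$ plus the identity, and let $\mathbf T=\phi_{k+1}\psi_{k+1}\phi_k\psi_k$. By linearity,

$$
\mathbf X_u^{k+2}=\sum_{w\in\mathcal V}(\mathbf B^2)_{uw}\,\mathbf T\mathbf X_w^k .
$$

The entry $(\mathbf B^2)_{uq}$ equals $|\tilde{\mathcal N}_u\cap\tilde{\mathcal N}_q|$, and row $u$ of $\mathbf B^2$ sums to $D_u$. This proves the identity.

Each $w\ne v$ in $\tilde{\mathcal N}_u\cap\tilde{\mathcal N}_q$ gives a different member $(w,q)$ of $S$ containing $q$. Hence $\alpha D_u\le|S|+1$, and under the additional hypothesis $\alpha D_u\le n/m+1$. The same count applies to the influence of $p$ on $v$.

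Finally, in any plan from $\mu_u$ to $\mu_v$, the mass $1/m$ arriving at $u$ travels distance $1$, and the rest travels at most $3$. Thus $1-\kappa(u,v)\le3-2/m$, that is, $n/m\le n(\kappa(u,v)+2)/2$. The curvature bound follows. $\square$
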